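# Minimax-Optimal Estimation under Label Shift with Outlier Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the class proportions $q^*$ of an unlabeled target sample of size $N$ from $m$ labeled sources of size $n$, when a fraction $\epsilon$ of the sources is arbitrary. For $K$ classes, Xu, Qian, Wang and Zou (2025) obtained an error of order $\sqrt{\epsilon/n}+\sqrt{K/(mn)}+\sqrt{K/N}$, up to logarithms and a class-balance factor. We determine the minimax rate. If inlier sources hold at least $np_k$ points of class $k$, the rate is
$$\Big(\sum_k \frac{q_k^{*2}}{p_k}\Big)^{1/2}\Big(\frac{\epsilon}{\sqrt n}+\frac1{\sqrt{mn}}\Big)+\frac1{\sqrt N},$$
divided by the class separation. It has no logarithm and no further dependence on $K$, and it holds whenever the earlier bound is small. The estimator does not use $\epsilon$ and is computed by convex programs and eigenvector computations. A matching lower bound holds near every $q^*$. The main tool is a leave-one-out correction that makes a bounded score exactly unbiased.

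## 1 Introduction

A classifier is often deployed on a population whose classes occur with different frequencies than in the training data. Under *label shift* (Saerens et al., 2002), the law $P_k$ of the covariate given class $k\in[K]$ is the same in both populations. The target covariates therefore follow $\sum_kq_k^*P_k$. Once $q^*$ has been estimated, the classifier can be corrected by reweighting (Lipton et al., 2018).

When labeled data are pooled from many sources, some of them may violate this assumption. Xu et al. (2025) allow $\epsilon m$ of the $m$ sources to be arbitrary, and they minimize a robustly weighted Maximum Mean Discrepancy (MMD). Suppose that the kernel is bounded by one and that each inlier source has at least $n\psi$ points per class. Their main result (Theorem 3) states that, with probability $1-\tau$, repeated refinement along suitable local minimizers reaches an error of order
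$$r_n=\sqrt{\frac{\epsilon}{n\psi}}+\sqrt{\frac{\log(1/\tau)+K\log(Kmn)}{mn\psi}}+\sqrt{\frac{K\log(mK/\tau)}{N}}.\tag{1}$$
That result needs a trimming level of the order of $\epsilon$. It also assumes that the data-dependent weights are constant near $q^*$.

This paper improves every term of (1) and shows that the resulting rate is optimal. The contributions are as follows.

- In the same setting, and without those two requirements, we attain the error
$$\frac1{\sqrt\lambda}\bigg\{\frac{\|q^*\|_2}{\sqrt{n\psi}}\Big(\epsilon+\sqrt{\frac{\log(e/\tau)}m}\Big)+\sqrt{\frac{\log(e/\tau)}N}\bigg\},\tag{2}$$
where $\lambda$ measures the separation of the classes. The guarantee holds for the output of an explicit algorithm started at any point (Theorem 2).
- We also allow a fraction $\eta$ of corrupted covariates inside every source and inside the target sample. This adds $\eta/\sqrt\lambda$ to the error (Theorems 1 and 3). Xu et al. list both unknown $\epsilon$ and corruption inside all sources as open problems.
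- We prove a lower bound that matches simultaneously in $\epsilon,\eta,m,N,\lambda,\tau$, the class sizes and $q^*$ (Theorem 4).

### 1.1 Related Work

*Kernel mean matching* for class proportions was analyzed by Iyer et al. (2014). For one clean source with class frequencies $p_k$, Dussap et al. (2023) proved a bound of order $\sqrt{\log K}\,\{(\sum_k q_k^{*2}/p_k^2)^{1/2}n^{-1/2}+N^{-1/2}\}$, divided by the square root of an empirical version of $\lambda$. We adopt their measure of separation. The smaller factor $\sum_kq_k^{*2}/p_k$ appears in the asymptotic variance of Chow (2022). Lecestre (2025) treats outliers in the target sample. These papers do not consider outlier sources.

*Learning from untrusted batches* began with Qiao and Valiant (2018), who found the rate $\eta+\epsilon/\sqrt n$ for discrete distributions; see also Jain and Orlitsky (2020). In Byzantine learning, the bounds of Yin et al. (2018) carry an extra $1/n$ for medians and logarithms for trimmed means. Minsker (2019) studies Huber-type aggregation of local estimators, with a bias governed by normal approximation. Ng et al. (2026) treat scalar means, and Tian et al. (2026) treat multi-task risk minimization, both up to logarithmic factors. The order $\epsilon/\sqrt n$ is thus known in other models. Here the batches are stratified by class, and the mixture that must be estimated robustly depends on the unknown $q^*$.

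*The tools* we borrow are spectral filtering (Diakonikolas et al., 2017; Zhu et al., 2022) and the mixture argument for contamination lower bounds (Chen et al., 2018). Our bias correction uses the leave-one-out identity familiar from Stein's method (Chen et al., 2011).

### 1.2 Structure and Notation

Section 2 defines the estimators, Section 3 states their guarantees, and Section 4 concludes. All proofs are in the Appendix.

Let $\triangle_K$ be the probability simplex, with vertices $e_1,\dots,e_K$ and $K\ge2$. We write $\|\cdot\|$ for Hilbert space norms and put $t=\log(e/\tau)$ for $\tau\in(0,1)$. We fix $\gamma\in(0,1]$ and consider $\epsilon\le(1-\gamma)/2$. The constants $C$ and $C_0$, and those hidden in $\lesssim$, depend only on $\gamma$.

## 2 Methodology

Let $\mathcal K$ be a measurable positive semidefinite kernel, scaled so that $\mathcal K(x,x)\le1$. Let $\phi$ be its feature map into a separable Hilbert space $\mathcal H$. Put $\mu_k=\mathbb E_{P_k}\phi(X)$ and $Mv=\sum_kv_k\mu_k$, so that the target has mean embedding $Mq^*$.

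Source $j$ reports $n_{j,k}$ points $x_{j,k,i}$ of class $k$, with feature mean $\hat\mu_{j,k}$. The feature mean of the target sample is $\hat\mu_Q$. We are given integers $n_k\ge1$ such that $n_{j,k}\ge n_k$ for every inlier source. A source that misses one of these floors is an outlier, and we pad it with copies of a fixed point until it meets them. Define $n_{\min}=\min_kn_k$ and the norm
$$\sigma(v)=\Big(\sum_k v_k^2/n_k\Big)^{1/2},\qquad v\in\mathbb R^K.$$

### 2.1 Leave-One-Out Estimation of the Target Class Proportions

Fix a candidate $q\in\triangle_K$. For a clean source, $Z_j=\sum_kq_k\hat\mu_{j,k}$ is unbiased for $Mq$, with root mean squared error at most $\sigma(q)$. We aggregate these mixtures directly. Adding separate error bounds for the classes would give $\sum_kq_k/\sqrt{n_k}$, which can be as large as $\sqrt K\sigma(q)$.

Let $\rho(z)=(1+\|z\|^2)^{1/2}$ and $g=1/\rho$, so that $\nabla\rho(z)=g(z)z$. Applied at scale $\sigma(q)$, this bounded score limits the effect of the outliers to order $\epsilon\sigma(q)$. However, the score is biased when $Z_j$ is skewed, and averaging over sources does not reduce this bias. For a finite family $u=(u_i)$ in $\mathcal H$, we therefore define
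$$R(z,u)=\sum_iu_i\{g(z-u_i)-g(z)\},\qquad \Psi(z,u)=\nabla\rho(z)+R(z,u).$$
If $z=\sum_iu_i$, then
$$\Psi(z,u)=\sum_iu_i\,g(z-u_i).\tag{3}$$
Each observation now receives a weight that depends only on the other observations of its source.

Put $b=210\gamma^{-3/2}$, $L=b\sigma(q)$ and $\bar\mu_k=m^{-1}\sum_j\hat\mu_{j,k}$. Let $u_j$ be the family
$$u_{j,k,i}=\frac{q_k\{\phi(x_{j,k,i})-\bar\mu_k\}}{Ln_{j,k}}.$$
Starting from $c_0=0$, compute for $s=0,\dots,S=\lceil\log_2m\rceil$
$$\theta_s=\mathop{\rm argmin}_{\theta\in\mathcal H}\Big\{\frac1m\sum_j\rho\Big(\frac{Z_j-\theta}L\Big)-\frac{\langle c_s,\theta\rangle}L\Big\},\qquad c_{s+1}=\frac1m\sum_jR\Big(\frac{Z_j-\theta_s}L,u_j\Big),\tag{4}$$
and set $\hat\theta(q)=\theta_S$. Lemma 1 below gives $\|c_s\|\le4/b^2<1$, so each objective is strictly convex and coercive. The plain averages $\bar\mu_k$ are not robust, but they enter only through $R$, where a rough estimate suffices.

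The *minimum-distance estimator* $\hat q$ is any point of $\triangle_K$ that minimizes $\|\hat\theta(q)-\hat\mu_Q\|$ to within $N^{-1/2}$. We also consider the simpler *class-wise estimator*
$$\check q\in\mathop{\rm argmin}_{q\in\triangle_K}\Big\|\sum_kq_k\hat\theta(e_k)-\hat\mu_Q\Big\|.$$

### 2.2 Optimization Algorithm

The problem defining $\hat q$ need not be convex. The following algorithm replaces it by a sequence of quadratic programs. A spectral filter first gives a rough estimate of $M$, which is then used as a fixed Jacobian.

**Algorithm 1.** Put $Y_j=(\sqrt{n_k}\,\hat\mu_{j,k})_{k\in[K]}\in\mathcal H^K$, $V=840\{1+(K+t)/m\}$ and $w_j=1/m$.

1. Find a unit vector $\omega$ maximizing $T=\sum_{j,l}w_jw_l\langle Y_j-Y_l,\omega\rangle^2$. If $T\le6V/\gamma$, go to Step 3.
2. Put $a_j=\sum_lw_l\langle Y_j-Y_l,\omega\rangle^2$. Replace each $w_j$ by $w_j(1-a_j/\max_{l:w_l>0}a_l)$ and return to Step 1.
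3. Define $\tilde Mv=\sum_{j,k}w_jv_k\hat\mu_{j,k}/\sum_jw_j$.
4. From any $q^{(0)}\in\triangle_K$, iterate
$$q^{(s+1)}\in\mathop{\rm argmin}_{q\in\triangle_K}\big\|\hat\theta(q^{(s)})+\tilde M(q-q^{(s)})-\hat\mu_Q\big\|.$$
Return $\tilde q=q^{(\lceil\log_2N\rceil)}$.

Each pass through Step 2 sets a positive weight to zero, so there are at most $m$ passes. Step 4 solves $O(\log N)$ convex quadratic programs and runs (4) the same number of times. All computations take place in the span of the observed features and need only the kernel matrix. We regard these finite-dimensional subproblems as solved exactly.

**Remark 1 (Unknown floors).** Suppose that $\psi$ is unknown but a bound $\epsilon\le\bar\epsilon<1/3$ is known. Suppose also that the outlier set and the label counts are fixed before the inlier covariates are drawn. Keep the $\lceil(1-\bar\epsilon)m\rceil$ sources with the largest $\min_kn_{j,k}$, and use the smallest of these minima as a common floor. This floor is at least $n\psi$, and the outlier fraction among the kept sources is at most $\epsilon/(1-\bar\epsilon)<1/2$. The results below then apply to the kept sources.

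## 3 Theory

We condition on the source labels and make two assumptions.

**Assumption 1.** Before corruption, each source has at least $n_k$ points drawn from $P_k$ for every $k$, and the target has $N$ points drawn from $\sum_kq_k^*P_k$. All these points are independent. An adversary who sees them may

1. replace the data of a set $\mathcal O$ of at most $\epsilon m$ sources arbitrarily, where $\epsilon\le(1-\gamma)/2$;
2. replace at most a fraction $\eta$ of the covariates in each class of each other source, and in the target sample.

The model of Xu et al. is the case $\eta=0$ and $n_k=\lceil n\psi\rceil$. If the outlier set is fixed in advance, we attach fictitious clean data to those sources. We write $\mathcal I=[m]\setminus\mathcal O$.

**Assumption 2.** For some $\lambda>0$, $\|Mv\|^2\ge\lambda\|v\|_2^2$ whenever $\sum_kv_k=0$.

In the setting of Xu et al., the Gram matrix of $\mu_1,\dots,\mu_K$ is positive definite, and its smallest eigenvalue can serve as $\lambda$. None of our estimators uses $\epsilon$, $\eta$ or $\lambda$.

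The first lemma shows that the correction removes the bias and keeps the score bounded and smooth. Write $|u|^2=\sum_i\|u_i\|^2$.

**Lemma 1.** *If the $u_i$ are independent, bounded and centered, then $\mathbb E\Psi(\sum_iu_i,u)=0$. Moreover, for all $z,z',u,u'$,*
$$\|R(z,u)\|\le|u|^2,\qquad\|R(z,u)-R(z',u)\|\le|u|^2\|z-z'\|,$$
$$\|R(z,u)-R(z,u')\|\le\sum_i(\|u_i\|+\|u_i'\|)\|u_i-u_i'\|.$$

The second lemma controls $\hat\theta$ over the whole simplex. The number of classes multiplies only the distance from a reference point, which is why it disappears from the final rate.

**Lemma 2.** *Under Assumption 1, fix $q^\circ\in\triangle_K$. With probability at least $1-\tau$, for all $q\in\triangle_K$,*
$$\|\hat\theta(q)-Mq\|\lesssim\Big(\epsilon+\sqrt{\frac tm}\Big)\sigma(q^\circ)+\Big(\epsilon+\sqrt{\frac{K+t}m}\Big)\sigma(q-q^\circ)+\eta.$$

The main results are expressed through the rate
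$$r(q)=\frac1{\sqrt\lambda}\bigg\{\Big(\epsilon+\sqrt{\frac tm}\Big)\sigma(q)+\sqrt{\frac tN}+\eta\bigg\}.$$

**Theorem 1.** *There is a constant $C_0\ge2$ with the following property. If Assumptions 1 and 2 hold and*
$$\lambda n_{\min}\ge C_0\{\epsilon^2+(K+t)/m\},\tag{5}$$
*then $\|\hat q-q^*\|_2\lesssim r(q^*)$ with probability at least $1-\tau$.*

In the model of Xu et al., Algorithm 1 attains the same rate.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\eta=0$, and that for a large enough constant $C_0$,*
$$\lambda n_{\min}\ge C_0\{\epsilon+(K+t)/m\}.\tag{6}$$
*Then with probability at least $1-\tau$, for every starting point and every $s$,*
$$\|q^{(s)}-q^*\|_2\lesssim r(q^*)+2^{-s}\lambda^{-1/2}.$$
*In particular, $\|\tilde q-q^*\|_2\lesssim r(q^*)$.*

Taking $n_k=\lceil n\psi\rceil$ gives (2). Since $\epsilon+(K+t)/m\le2n\psi r_n^2$, condition (6) holds as soon as $r_n^2\le\lambda/(2C_0)$. Xu et al. treat $\lambda$ as fixed and assume $r_n\to0$, so Theorem 2 covers their whole regime.

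For example, take $n_k=n/K$, $\|q^*\|_2^2\lesssim1/K$ and fixed $\lambda,\tau$. The two bounds then have the following terms.

| | Outlier sources | Source sampling | Target sampling |
|---|---|---|---|
| Bound (1) | $\sqrt{K\epsilon/n}$ | $K\sqrt{\log(Kmn)/(mn)}$ | $\sqrt{K\log(mK)/N}$ |
| Theorem 2 | $\epsilon/\sqrt n$ | $1/\sqrt{mn}$ | $1/\sqrt N$ |

In general, up to $\sqrt m$ outlier sources change $r(q^*)$ by at most a factor of two.

The class-wise estimator does not adapt to $q^*$, but it needs no condition on the sample sizes.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-\tau$,*
$$\|\check q-q^*\|_2\lesssim\frac1{\sqrt\lambda}\bigg\{\frac\epsilon{\sqrt{n_{\min}}}+\sqrt{\frac{t+\log K}{mn_{\min}}}+\sqrt{\frac tN}+\eta\bigg\}.$$

We now turn to optimality. The next theorem applies to the Gaussian kernel on $\mathbb R^d$ for every $K$ and $d$, by taking points far apart.

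**Theorem 4.** *Suppose that some points $z_1,\dots,z_K$ have kernel matrix $\succeq I/2$. Let $\lambda\le1/32$ and $\tau\le1/8$. Fix any $q\in\triangle_K$ and put*
$$\underline r(q)=\min\bigg[1,\ \frac1{\sqrt\lambda}\Big\{\min\Big(\epsilon+\sqrt{\tfrac tm},\sqrt{\lambda n_{\min}}\Big)\sigma(q)+\sqrt{\tfrac tN}+\eta\Big\}\bigg].$$
*For every estimator there is a model satisfying Assumptions 1 and 2, with $n_{j,k}=n_k$ and $\|q^*-q\|_2\le\underline r(q)$, in which the $\ell_2$ error is at least $\underline r(q)/800$ with probability greater than $\tau$.*

Under (5), we have $\underline r(q)=\min\{1,r(q)\}$. The function $r$ is then 1-Lipschitz, so $r(q^*)\le2r(q)$ in the model of Theorem 4. Theorems 1 and 2 are therefore optimal up to constants near every point of the simplex.

Without (5), take $q=e_k$ with $n_k=n_{\min}$. Theorem 4 then matches Theorem 3, truncated at one, except for the term $\log K$. When $K$ is bounded or $\tau\le1/K$, this determines the worst-case rate for all sample sizes.

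The adversary in Theorem 4 does not look at the clean data. It does use outlier batches that are not i.i.d. samples, which both Assumption 1 and the analysis of Xu et al. allow.

**Remark 2 (Some restriction on $K$ is necessary).** Take $\epsilon=\eta=0$, equal class sizes, and points $z_0,\dots,z_K$ with kernel matrix $\succeq I/2$. Draw $k^*$ uniformly from $[K]$ and set $q^*=e_{k^*}$. Let $P_{k^*}=\delta_{z_0}$, and let $P_k=(\delta_{z_0}+\delta_{z_k})/2$ for $k\ne k^*$. Assumption 2 holds with $\lambda=1/8$.

Given the data, $k^*$ is uniform over the classes whose points all equal $z_0$. With $m$, $N$ and the class sizes fixed, the number of such classes tends to infinity in probability as $K\to\infty$. Every estimator then has error at least $1/\sqrt2$ with probability tending to one. Hence (5) cannot simply be deleted from Theorem 1.

## 4 Concluding Remarks

We have found the minimax rate for estimating class proportions in the presence of outlier sources. It is linear in $\epsilon$, and under (5) it depends on the class sizes and on $q^*$ only through $\sum_kq_k^{*2}/n_k$. The numerical constants were chosen for short proofs, and we have not tested the estimators empirically.

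Three questions remain. First, Algorithm 1 is analyzed only for $\eta=0$ and under (6), and it would be useful to compute an optimal estimator efficiently in the full range of Theorem 1. Second, when (5) fails and $t\ll\log K$, Theorems 3 and 4 differ by a logarithm in one term. Third, the rate is unknown for general tables of class counts, in which inlier sources may lack some classes.

# Appendix

## A Proof of Theoretical Results

Sections A.1–A.3 prove the lemmas, Sections A.4 and A.5 the upper bounds, and Section A.6 the lower bound. Dividing $\tau$ by an absolute constant changes $t$ by at most a constant factor. We use this without comment when intersecting a bounded number of events.

### A.1 Proof of Lemma 1

The first claim follows from (3), because $u_i$ is centered and independent of $\sum_{l\ne i}u_l$.

We have $\nabla g=-g^3z$ and $\nabla^2g=-g^3I+3g^5z\otimes z$. The eigenvalues of the Hessian are $-g^3$ and $g^5(2\|z\|^2-1)$. Hence $\|\nabla g\|\le1$ and $\|\nabla^2g\|_{\rm op}\le1$. The function $z\mapsto g(z-u_i)-g(z)$ is thus bounded by $\|u_i\|$ and is $\|u_i\|$-Lipschitz, which gives the first two inequalities.

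For the third, write the difference of the $i$-th summands as
$$(u_i-u_i')\{g(z-u_i)-g(z)\}+u_i'\{g(z-u_i)-g(z-u_i')\}.\qquad\square$$

We will also use $g^3I\preceq\nabla^2\rho\preceq I$. In particular, if $|u|\le1$, then $\Psi(\cdot,u)$ is bounded by 2 and is 2-Lipschitz.

### A.2 Auxiliary Lemmas

For a random element $Y$ of a separable Hilbert space, let $\|Y\|_{\rm sg}=\inf\{a>0:\mathbb Ee^{\|Y\|^2/a^2}\le2\}$. Independent centered $Y_i$ satisfy
$$\Big\|\sum_iY_i\Big\|_{\rm sg}^2\le12\sum_i\|Y_i\|_{\rm sg}^2.\tag{7}$$

To see this, use Theorem 3.1 of Pinelis (1994), which gives for $x,y>0$
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge y\Big)\le2e^{-xy}\prod_i\mathbb E\big(e^{x\|Y_i\|}-x\|Y_i\|\big).$$
With $a_i=\|Y_i\|_{\rm sg}$, the $i$-th factor is at most $e^{x^2a_i^2}$. For $xa_i\le1$ this follows from $e^v-v\le e^{v^2}$ and Jensen's inequality. For $xa_i>1$ it follows from $x\|Y_i\|\le x^2a_i^2/4+\|Y_i\|^2/a_i^2$. The tail is therefore at most $2\exp\{-y^2/(4\sum_ia_i^2)\}$, and integration gives (7).

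In particular,
$$\|Y_i\|\le2a_i\text{ for all }i\quad\Longrightarrow\quad\Big\|\sum_iY_i\Big\|_{\rm sg}^2\le70\sum_ia_i^2.\tag{8}$$

**Lemma 3.** *Let $f_1,\dots,f_m$ be independent, centered, continuous random maps from $\mathbb R^K\setminus\{0\}$ to a separable Hilbert space, with $f_j(av)=af_j(v)$ for $a>0$. Suppose that on $\mathbb S=\{v:\sigma(v)=1\}$,*
$$\|f_j(v)\|_{\rm sg}\lesssim1,\qquad\|f_j(v)-f_j(v')\|_{\rm sg}\lesssim\sigma(v-v').$$
*Fix $q^\circ\in\triangle_K$. With probability at least $1-\tau$, the average $\bar f=m^{-1}\sum_jf_j$ satisfies, for all $q\in\triangle_K$,*
$$\|\bar f(q)\|\lesssim\Gamma(q):=\sigma(q)\sqrt{t/m}+\sigma(q-q^\circ)\sqrt{K/m}.$$

*Proof.* We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). If $\|X_v-X_{v'}\|_{\rm sg}\le A\,d(v,v')$ on a set $T$ with covering numbers $\mathcal N(T,d,y)$, then with probability at least $1-2e^{-x^2}$,
$$\sup_{v,v'\in T}|X_v-X_{v'}|\lesssim A\Big\{\int_0^\infty\sqrt{\log\mathcal N(T,d,y)}\,dy+x\operatorname{diam}T\Big\}.$$

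Put $v^\circ=q^\circ/\sigma(q^\circ)$ and $X_v=\|\bar f(v)-\bar f(v^\circ)\|$. By (7), the hypothesis holds on $\mathbb S$ with $d(v,v')=\sigma(v-v')$ and $A\lesssim m^{-1/2}$. Apply the bound with $x^2=K+t+1$ to the sets
$$T_i=\{v\in\mathbb S:\sigma(v-v^\circ)\le2^{1-i}\},\qquad i=0,\dots,K.$$
Their entropy integrals are $O(2^{-i}\sqrt K)$, and the total failure probability is at most $\tau/2$.

Each $v\in\mathbb S$ lies in some $T_i$ with $2^{-i}\le\sigma(v-v^\circ)+2^{-K}$. Since $\sigma(v-v^\circ)\le2$,
$$X_v\lesssim\{\sigma(v-v^\circ)+2^{-K}\}\sqrt{(K+t)/m}\lesssim\sqrt{t/m}+\sigma(v-v^\circ)\sqrt{K/m}.$$
Also $\|\bar f(v^\circ)\|\lesssim\sqrt{t/m}$ with probability at least $1-\tau/2$, by (7). Take $v=q/\sigma(q)$, multiply by $\sigma(q)$, and use $\sigma(q)\sigma(v-v^\circ)\le2\sigma(q-q^\circ)$. $\square$

The next lemma is deterministic and describes one step of (4).

**Lemma 4.** *Let $\xi_1,\dots,\xi_m\in\mathcal H$, $D=m^{-1}\sum_{j\in\mathcal I}\|\xi_j\|$ and $\|c\|\le\gamma/2$. The minimizer $y$ of $G(y)=m^{-1}\sum_j\rho(\xi_j-y)-\langle c,y\rangle$ satisfies $\|y\|\le(4D+2)/\gamma$. If $D\le1$, then also*
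$$\|y\|\le C_1\Big\|\frac1m\sum_j\nabla\rho(\xi_j)+c\Big\|,\qquad C_1=4(11/\gamma)^3.$$

*Proof.* For $j\in\mathcal I$, use $\rho(\xi_j-y)-\rho(\xi_j)\ge\|y\|-2\|\xi_j\|-1$. For $j\in\mathcal O$, this difference is at least $-\|y\|$. Since $|\mathcal I|-|\mathcal O|\ge\gamma m$,
$$0\ge G(y)-G(0)\ge\gamma\|y\|/2-2D-1.$$

If $D\le1$, then $\|y\|\le6/\gamma$, and at least $m/4$ inliers have $\|\xi_j\|\le4$. These $\xi_j$ are within $10/\gamma$ of every point of the segment from $0$ to $y$. Thus $\nabla^2G\succeq I/C_1$ on that segment. Since $\nabla G(y)=0$, we obtain $\|y\|^2/C_1\le-\langle\nabla G(0),y\rangle$, which gives the claim. $\square$

### A.3 Proof of Lemma 2

A superscript $0$ denotes data before corruption. Define $E_jv=\sum_kv_k(\hat\mu^0_{j,k}-\mu_k)$. Independence and (8) give
$$\mathbb E\|E_jv\|^2\le\sigma(v)^2,\qquad\|E_jv\|_{\rm sg}^2\le70\sigma(v)^2.\tag{9}$$
Every event below depends only on the clean data, so the bounds hold for all actions of the adversary.

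**Step 1: Reduction to the score at $Mq$.** Fix $q$ and put
$$\xi_j=\frac{Z_j-Mq}L,\quad y_s=\frac{\theta_s-Mq}L,\quad D=\frac1m\sum_{j\in\mathcal I}\|\xi_j\|,\quad F=\frac1m\sum_j\Psi(\xi_j,u_j).$$
Every source, including an outlier, has $|u_j|^2\le4/b^2$. Our choice of $b$ gives $4/b^2\le1/(2C_1)\le\gamma/2$. By Lemma 1, the map $y\mapsto m^{-1}\sum_jR(\xi_j-y,u_j)$ is bounded by $\gamma/2$ and is $1/(2C_1)$-Lipschitz. Its value at $y_s$ is $c_{s+1}$.

If $D\le1$, Lemma 4 gives $\|y_0\|\le6/\gamma$ and $\|y_{s+1}\|\le C_1\|F\|+\|y_s\|/2$. If $D>1$, it gives $\|y_S\|\le6D/\gamma\le12(D-1/2)/\gamma$. In both cases,
$$\|\hat\theta(q)-Mq\|\lesssim L\|F\|+L/m+L(D-1/2)_+.\tag{10}$$

**Step 2: The clean score.** For $v\ne0$, define
$$u^0_{j,k,i}(v)=\frac{v_k\{\phi(x^0_{j,k,i})-\mu_k\}}{b\sigma(v)n^0_{j,k}},\qquad f_j(v)=b\sigma(v)\,\Psi\Big(\frac{E_jv}{b\sigma(v)},u_j^0(v)\Big).$$
The first argument of $\Psi$ is the sum of the family $u_j^0(v)$, so $\mathbb Ef_j(v)=0$ by Lemma 1.

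For $v,v'\in\mathbb S$, we have $|u_j^0(v)|\le2/b$ and $|u_j^0(v)-u_j^0(v')|\le2\sigma(v-v')/b$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\|f_j(v)\|\le2b,\qquad\|f_j(v)-f_j(v')\|\le2\|E_j(v-v')\|+\sigma(v-v').$$
By (9), Lemma 3 applies to the $f_j$. It also applies to the maps $v\mapsto\|E_jv\|-\mathbb E\|E_jv\|$. With probability at least $1-\tau/2$, for all $q$,
$$\|\bar f(q)\|\lesssim\Gamma(q),\qquad\frac1m\sum_j\|E_jq\|\le\sigma(q)+C\Gamma(q).\tag{11}$$
For $j\in\mathcal I$, we have $\|L\xi_j-E_jq\|\le2\eta$. Since $\sigma(q)\le L/2$, it follows that
$$L(D-1/2)_+\lesssim\Gamma(q)+\eta.\tag{12}$$

**Step 3: The effect of corruption and of $\bar\mu_k$.** For $j\in\mathcal I$, both $u_{j,k,i}$ and $u^0_{j,k,i}(q)$ have norm at most $2q_k/(Ln_{j,k})$. Their difference has norm at most
$$\frac{q_k}{Ln_{j,k}}\big(\|\bar\mu_k-\mu_k\|+2\cdot\mathbf 1\{x_{j,k,i}\ne x^0_{j,k,i}\}\big).$$
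Use Lemma 1 for the inliers and $\|\Psi\|\le2$ for the outliers. This yields
$$\|LF-\bar f(q)\|\le4\epsilon L+4\eta+\frac4L\sum_k\frac{q_k^2}{n_k}\big(\|\bar\mu_k-\mu_k\|+2\eta\big).$$

Put $\delta_k=\|m^{-1}\sum_jE_je_k\|$, so that $\|\bar\mu_k-\mu_k\|\le\delta_k+2\epsilon+2\eta$. The Cauchy–Schwarz inequality and $\sigma(q)\le1$ give
$$\|LF-\bar f(q)\|\lesssim\epsilon\sigma(q)+\eta+\Big(\sum_k\frac{q_k^2\delta_k^2}{n_k}\Big)^{1/2}.\tag{13}$$

By (8), $\mathbb E\exp(m\delta_k^2/70)\le2$. By convexity, the same bound holds when $\delta_k^2$ is replaced by a fixed convex combination of $\delta_1^2,\dots,\delta_K^2$. Apply Markov's inequality to the combination with weights proportional to $(q_k^\circ)^2/n_k$, and a union bound to $\max_k\delta_k$. With probability at least $1-\tau/2$, for all $q$,
$$\begin{aligned}\Big(\sum_k\frac{q_k^2\delta_k^2}{n_k}\Big)^{1/2}&\le\Big(\sum_k\frac{(q_k^\circ)^2\delta_k^2}{n_k}\Big)^{1/2}+\sigma(q-q^\circ)\max_k\delta_k\\&\lesssim\sigma(q^\circ)\sqrt{\frac tm}+\sigma(q-q^\circ)\sqrt{\frac{t+\log K}m}.\end{aligned}\tag{14}$$
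Insert (11)–(14) into (10) and use $\sigma(q)\le\sigma(q^\circ)+\sigma(q-q^\circ)$. $\square$

### A.4 Proofs of Theorems 1 and 3

By (8), with probability at least $1-\tau/4$,
$$\|\hat\mu_Q-Mq^*\|\lesssim\sqrt{t/N}+\eta.\tag{15}$$
Assumption 2 implies
$$\sigma(v)\le\|Mv\|/\sqrt{\lambda n_{\min}}\qquad\text{whenever }\textstyle\sum_kv_k=0.\tag{16}$$
Apply Lemma 2 with $q^\circ=q^*$. Under (5) with $C_0$ large enough, with probability at least $1-\tau/2$, for all $q\in\triangle_K$,
$$\|\hat\theta(q)-\hat\mu_Q-M(q-q^*)\|\le C\sqrt\lambda\,r(q^*)+\tfrac14\|M(q-q^*)\|.\tag{17}$$

Use (17) at $q^*$ and at $\hat q$. The definition of $\hat q$ gives
$$\tfrac34\|M(\hat q-q^*)\|\le2C\sqrt\lambda\,r(q^*)+N^{-1/2}.$$
Theorem 1 now follows from Assumption 2.

For Theorem 3, apply Lemma 2 for each $k$ with $q=q^\circ=e_k$ and failure probability $\tau/(2K)$. This gives
$$\max_k\|\hat\theta(e_k)-\mu_k\|\lesssim\Big(\epsilon+\sqrt{(t+\log K)/m}\Big)n_{\min}^{-1/2}+\eta.$$
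Comparing the objective at $\check q$ and at $q^*$ gives
$$\|M(\check q-q^*)\|\le2\max_k\|\hat\theta(e_k)-\mu_k\|+2\|\hat\mu_Q-Mq^*\|.$$
Combine these two bounds with (15) and Assumption 2. $\square$

### A.5 Proof of Theorem 2

Let $Y=(\sqrt{n_k}\mu_k)_k$ and $W_j=(\sqrt{n_k}E_je_k)_k$. Since $\eta=0$, we have $Y_j=Y+W_j$ for $j\in\mathcal I$.

**Step 1: Bounds on the clean data.** Fix a unit vector $v\in\mathbb R^m$. The $K$ components of $\sum_jv_jW_j$ are independent, and by (8) each has $\|\cdot\|_{\rm sg}^2\le70$. Hence
$$\Pr\Big\{\Big\|\sum_jv_jW_j\Big\|^2>70(K+x)\Big\}\le2^Ke^{-K-x}\le e^{-x}.$$
Apply this with $x=2m+t+1$ on a $1/2$-net of the unit sphere with at most $5^m$ points. The map $v\mapsto\sum_jv_jW_j$, and so its adjoint, then has squared norm at most $280(K+2m+t+1)\le mV$. Apply it also with $v_j=m^{-1/2}$ and $x=t+1$. With probability at least $1-\tau/2$,
$$\sup_{\|\omega\|=1}\frac1m\sum_j\langle W_j,\omega\rangle^2\le V,\qquad\Big\|\frac1m\sum_jW_j\Big\|^2\lesssim\frac{K+t}m.\tag{18}$$

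**Step 2: The filter keeps enough inlier weight.** In one pass of the filter, let $A_{\mathcal I}=\sum_{j\in\mathcal I}w_ja_j$ and $A_{\mathcal O}=\sum_{j\in\mathcal O}w_ja_j$. The weights removed from the two groups are proportional to these sums. Pairs with one inlier and one outlier contribute equally to both sums. Thus (18) and $w_j\le1/m$ give
$$A_{\mathcal I}-A_{\mathcal O}\le\sum_{j,l\in\mathcal I}w_jw_l\langle W_j-W_l,\omega\rangle^2\le2V.$$
Since $A_{\mathcal I}+A_{\mathcal O}=T>6V/\gamma$, we get $A_{\mathcal O}\ge2V/\gamma$ and $A_{\mathcal I}\le(1+\gamma)A_{\mathcal O}$.

The outliers can lose total weight at most $\epsilon$. The inlier weight $w_{\mathcal I}=\sum_{j\in\mathcal I}w_j$ therefore always satisfies
$$w_{\mathcal I}\ge1-(2+\gamma)\epsilon\ge\max(\gamma/2,\,1-3\epsilon).$$

**Step 3: Accuracy of $\tilde M$.** When the filter stops, let $\bar Y_{\mathcal I}$, $\bar Y_{\mathcal O}$ and $\tilde Y$ be the weighted means of the $Y_j$ over $\mathcal I$, $\mathcal O$ and $[m]$. Let $w_{\mathcal O}\le\epsilon$ be the outlier weight. If $w_{\mathcal O}>0$, the stopping rule and Jensen's inequality give
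$$2w_{\mathcal I}w_{\mathcal O}\|\bar Y_{\mathcal O}-\bar Y_{\mathcal I}\|^2\le6V/\gamma.$$
Thus $\|\tilde Y-\bar Y_{\mathcal I}\|\le(w_{\mathcal O}/w_{\mathcal I})\|\bar Y_{\mathcal O}-\bar Y_{\mathcal I}\|\lesssim\sqrt{\epsilon V}$. If $w_{\mathcal O}=0$, then $\tilde Y=\bar Y_{\mathcal I}$.

Next put $d_j=1/m-w_j\mathbf 1\{j\in\mathcal I\}\in[0,1/m]$, so that $\sum_jd_j\le3\epsilon$. Then
$$w_{\mathcal I}(\bar Y_{\mathcal I}-Y)=\frac1m\sum_jW_j-\sum_jd_jW_j.$$
The last sum has norm at most $\sqrt{3\epsilon V}$, by (18) and the Cauchy–Schwarz inequality. Altogether,
$$\|\tilde Y-Y\|^2\lesssim\epsilon+(K+t)/m.$$
Since $\|(\tilde M-M)v\|\le\sigma(v)\|\tilde Y-Y\|$, conditions (6) and (16) imply, for $C_0$ large enough,
$$\|(\tilde M-M)v\|\le\tfrac18\|Mv\|\qquad\text{whenever }\textstyle\sum_kv_k=0.\tag{19}$$

**Step 4: Contraction.** Condition (6) implies (5), so (17) and (19) hold together with probability at least $1-\tau$. Put $v_s=q^{(s)}-q^*$ and $\nu_s=\hat\theta(q^{(s)})-\hat\mu_Q-\tilde Mv_s$.

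The vector $\tilde Mv_{s+1}$ is the projection of $-\nu_s$ onto the convex set $\tilde M(\triangle_K-q^*)$, which contains $0$. Its norm is therefore at most $\|\nu_s\|$. By (17) and (19),
$$\tfrac78\|Mv_{s+1}\|\le\|\nu_s\|\le C\sqrt\lambda\,r(q^*)+\tfrac38\|Mv_s\|.$$
Iterate from $\|Mv_0\|\le2$ and apply Assumption 2. For $s=\lceil\log_2N\rceil$, we have $2^{-s}\lambda^{-1/2}\le r(q^*)$. $\square$

### A.6 Proof of Theorem 4

**Construction.** Identify distributions on $\{z_1,\dots,z_K\}$ with points of $\triangle_K$. Choose $l$ with $q_l\le1/2$, and put
$$\zeta=e_l-q,\qquad\pi=(e_l+q)/2,\qquad\alpha=\sqrt{8\lambda}\le1/2.$$
Then $1/2\le\|\zeta\|_2\le\sqrt2$ and $|\zeta_i|\le2\pi_i$. For $d\in\mathbb R^K$ with $\|d\|_2\le\alpha/4$, define
$$P_k^d=\alpha e_k+(1-\alpha)\pi+d_k\zeta.$$
These are probability vectors. If $\sum_kv_k=0$, then $\sum_kv_kP_k^d=\alpha v+(d^\top v)\zeta$, which has Euclidean norm at least $\alpha\|v\|_2/2$. The condition on the kernel matrix gives $\|Mv\|^2\ge\alpha^2\|v\|_2^2/8$, so Assumption 2 holds.

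Write $(d,q')$ for the model with classes $P^d_k$ and target proportions $q'$. For probability vectors $p\ge\pi/2$ and $p+a\zeta$,
$$\mathrm{KL}(p+a\zeta\,\|\,p)\le a^2\sum_{i:\pi_i>0}\zeta_i^2/p_i\le8a^2,\qquad\mathrm{TV}(p+a\zeta,p)\le|a|.\tag{20}$$

Put $h=\underline r(q)/200$, $q'=q+h\zeta\in\triangle_K$ and $\beta=\alpha h/\sigma(q)$. Then $h/2\le\|q'-q\|_2\le\underline r(q)$. Bounding $\underline r(q)$ by four times the largest of its four contributions shows that one of the following holds:

- (a) $\alpha h\le\sqrt{t/N}/8$;
- (b) $\alpha h\le\eta/8$;
- (c) $\beta\le\min(\sqrt{t/m}/8,\ \sqrt{\lambda n_{\min}}/2)$;
- (d) $\beta\le\min(\epsilon/16,\ \sqrt{\lambda n_{\min}}/2)$.

**Reduction to testing.** It suffices to find two models, with proportions $q$ and $q'$, whose observed laws satisfy $\mathrm{KL}\le t/8$ or $\mathrm{TV}\le1/4$. In one of two such models, any estimator has error at least $h/4$ with probability at least $(1-\mathrm{TV})/2$. Moreover $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). This probability is thus at least $e^{-t/8}/4$ or $3/8$, and both exceed $\tau$ when $\tau\le1/8$.

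**A mixture argument.** Consider $J$ independent blocks, which all have law $\Pi_0$ in one model and $\Pi_1$ in the other. Suppose that the adversary may replace $aJ$ blocks, and that $0<\delta=\mathrm{TV}(\Pi_0,\Pi_1)\le a/8$. Put $p=\delta/(1+\delta)$ and $H_i=(\Pi_{1-i}-\Pi_i)_+/\delta$. Then
$$(1-p)\Pi_0+pH_0=(1-p)\Pi_1+pH_1.$$
In model $i$, the adversary marks blocks independently with probability $p$. If at most $aJ$ are marked, it redraws them from $H_i$. By Markov's inequality, too many are marked with probability at most $1/8$. Each observed law is thus within $1/8$ of the same product law, so the two are within $1/4$ in total variation.

**Cases (a) and (b).** Compare $(0,q)$ with $(0,q')$. The sources have the same law, and the target distributions differ by $\alpha h\zeta$. In case (a), (20) gives $\mathrm{KL}\le8N\alpha^2h^2\le t/8$. In case (b), apply the mixture argument to the target points with $a=\eta$.

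**Cases (c) and (d).** Take $d_k=\beta q_k/\{n_k\sigma(q)\}$. Then
$$\sum_kn_kd_k^2=\beta^2,\qquad\|d\|_2\le\frac{\beta}{\sqrt{n_{\min}}}\le\frac\alpha4,\qquad q^\top d=\alpha h.$$
By the last identity, the models $(d,q)$ and $(0,q')$ have the same target distribution. By (20), the divergence between their laws for one source is at most $8\beta^2$.

In case (c), the total divergence is at most $8m\beta^2\le t/8$. In case (d), Pinsker's inequality bounds the total variation for one source by $2\beta\le\epsilon/8$. The mixture argument then applies to the sources with $a=\epsilon$. $\square$
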